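# Nearest-neighbor angles and fractal dimension: the sharp bound near integer values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The angle statistic $T_k$ of Wang and Marron takes non-integer values and has been read as a fractional dimension. We ask how large the dimension of a population can be when $T_k$, computed at the smallest scale, is close to $k$. Fix $1\le k<d$. Among non-atomic distributions on $\mathbb R^d$ with $\limsup_n T_k\le k+\varepsilon$, the supremum of the lower Hausdorff dimension is $k+(c_k+o(1))\,\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. The same holds for the lower correlation dimension. The constant is explicit and does not depend on $d$. In particular $c_1=\pi/(24G+4)$, where $G$ is Catalan's constant. The convergence is not uniform in $d$.

## 1. Introduction

A data set can look flat to almost all of its points and still be fractal. Take the uniform distribution on a segment. Move a small fraction of its mass onto many tiny perpendicular segments just above it, and repeat this inside every piece. Most sample points are then nearly collinear with their two nearest neighbors, yet the population has dimension greater than one.

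Wang and Marron (2008) measure flatness by the angle between one neighbor of a data point and the span of $k$ others. Their rescaled mean angle $T_k$ is calibrated to the values $k$ and $k+1$ on manifolds of these dimensions. They also apply it to the Hénon attractor, and obtain about 1.4 at a small scale, against a correlation dimension near 1.25. Thordsen and Schubert (2020) obtain about 1.6 from a related statistic on the Koch curve, whose dimension is 1.26. Other angle methods are due to Ceruti et al. (2014) and to Díaz, Quiroz and Velasco (2019), who prove consistency on smooth manifolds.

What does the fractional part of $T_k$ guarantee about an arbitrary population? We answer this at the smallest scale, for small fractional parts. A fractional part $\varepsilon$ allows an excess dimension asymptotic to $c_k\,\varepsilon\log(1/\varepsilon)$, and no more. No smoothness, doubling or self-similarity is assumed. The construction above turns out to be asymptotically the worst case.

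Section 1.1 reviews the closest results. Section 2 states the main theorem, Section 3 gives the upper bound, and Section 4 gives examples, including the matching lower bound. Section 5 is a discussion. The proofs are in the Appendix.

### *1.1. Flatness and dimension*

Graczyk, Jones and Mihalache (2012, Theorem 2) show that a set has dimension at most $1+c\beta^2$ if, at each of its points, the squared Jones flatness numbers have mean at most $\beta^2$ over scales. Those numbers control every nearby point of the set. A sample mean of angles does not, and the parts of small mass that it misses produce our logarithm.

For general measures the closest results are the conical density theorems of Csörnyei et al. (2010), Sahlsten, Shmerkin and Suomala (2013), and Käenmäki, Sahlsten and Shmerkin (2015). By Theorem 2.3 of the last paper, a measure of dimension at least $s>k$ has, at a proportion at least $(s-k)/(d-k)$ of scales, a definite fraction of its local mass in every cone of given aperture about a $(d-k)$-plane. That fraction depends on $s$ and is not specified, so the theorem gives no rate for the mean angle. We know of no earlier result giving either the order or the constant in Theorem 2.3 below.

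Our proof borrows the principle that most scales are doubling (Csörnyei et al. 2010) and the blow-up method (Preiss 1987). It also uses the link between dimension and Gaussian denoising (Guo, Shamai and Verdú 2005; Wu and Verdú 2011).

## 2. The angle statistic at the smallest scale

Throughout, $1\le k<d$ and $\mu$ is a non-atomic Borel probability measure on $\mathbb R^d$. Balls are closed, and $m(x,r)=\mu(B(x,r))$. The lower Hausdorff and lower correlation dimensions are
$$\dim\mu=\operatorname*{ess\,inf}_{x}\ \liminf_{r\to0}\frac{\log m(x,r)}{\log r},\qquad \dim_2\mu=\liminf_{r\to0}\frac{\log\int m(x,r)\,d\mu(x)}{\log r}.$$
It is standard that $\dim_2\mu\le\dim\mu$.

At each point of a random sample, take the vectors to its $k+1$ nearest neighbors. Ties are broken by independent uniform marks on the points. Record the angle, in $[0,\pi/2]$, between the last vector and the span of the first $k$. If $\bar\theta$ is the average of these angles, then
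$$T_k=k+\bar\theta/a_k,$$
where $a_k$ is the mean angle between a uniform direction in $\mathbb R^{k+1}$ and a hyperplane. Thus $a_1=\pi/4$. This is the statistic $T_k(s_{\min})$ of Wang and Marron.

Let $\vartheta_n$ be the expected angle at one sample point when there are $n$ others, and put $\Theta_k(\mu)=\limsup_n\vartheta_n$.

**Lemma 2.1.**

*(a) Almost surely, $\limsup_nT_k=\overline T_k(\mu):=k+\Theta_k(\mu)/a_k$.*

*(b) $\Theta_k(\mu)$ is unchanged if the other points form a Poisson process of intensity $t\mu$ and $t\to\infty$.*

*(c) If $\mu(K)>0$, then $\Theta_k(\mu(\cdot\mid K))\le\Theta_k(\mu)/\mu(K)$.*

### *2.1. The cost of an outlier*

For a tuple $\mathbf x=(x_0,\dots,x_{k+1})$ and a measure $\lambda$, put
$$\rho(\mathbf x)=\max_i|x_i-x_0|,\qquad m_\lambda(\mathbf x)=\lambda(B(x_0,\rho(\mathbf x))).$$
Let $\theta(\mathbf x)$ be the angle between the longest of the vectors $x_i-x_0$ and the span of the others. In case of a tie, take the smallest such angle. For measures $\lambda'\le\lambda$ and $1<R\le\infty$, define
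$$\mathcal K_R(\lambda',\lambda)=\frac1{k+1}\sum_{\alpha=0}^{k+1}\int_{1/R<\rho(\mathbf x)<R}\frac{\theta(\mathbf x)}{(m_\lambda(\mathbf x)+1/R)^{k+1}}\;\delta_0(dx_\alpha)\prod_{i\ne\alpha}\lambda'(dx_i).$$

Write $\lambda_\Pi$ for Lebesgue measure on a $k$-plane $\Pi$, and set
$$\kappa_k=\mathcal K_\infty(\lambda_\Pi,\lambda_\Pi),\qquad 0\notin\Pi.$$
This is the total angle created by a unit of mass lying off a plane. The term $\alpha=0$ counts the angles seen by the outlier, and the other terms count the angles in which it is a neighbor. By similarity, $\kappa_k$ depends on neither $\Pi$ nor $d$. It is also unchanged if $\lambda_\Pi$ is multiplied by a constant.

**Lemma 2.2.** *We have $0<\kappa_k<\infty$. Moreover $\kappa_1=6G+1$, where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$.*

**Theorem 2.3.** *Fix $1\le k<d$ and let $c_k=ka_k/\kappa_k$. As $\varepsilon\to0$,*
$$\sup\{\dim\mu:\ \overline T_k(\mu)\le k+\varepsilon\}=k+(c_k+o(1))\,\varepsilon\log\frac1\varepsilon,$$
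*where the supremum is over non-atomic probability measures on $\mathbb R^d$. The same holds with $\dim_2$ in place of $\dim$. In particular $c_1=\pi/(24G+4)\approx0.121$.*

So $\overline T_k(\mu)=k$ forces $\dim\mu\le k$. On the other hand, no constant multiple of $\overline T_k(\mu)-k$ bounds $\dim\mu-k$.

## 3. The upper bound

Until Theorem 3.6, the support of $\mu$ has diameter at most 1. Constants $c,C$ depend only on $d$ and on any subscripts shown.

### *3.1. Angle energy and excursions*

The population quantity that we use is
$$\mathcal E(U)=\frac1{k+1}\int\frac{\theta(\mathbf x)}{(m_\mu(\mathbf x)+e^{-U})^{k+1}}\,d\mu^{k+2}(\mathbf x).$$

**Lemma 3.1.** $\limsup_{U\to\infty}\mathcal E(U)/U\le\Theta_k(\mu)$.

Put $r_j=e^{-j}$ and $u_j(x)=-\log m(x,r_j)$, so that $u_0=0$ on the support. Fix $A>2d$. Call $j\ge0$ a *ladder index* of $x$ if
$$u_j(x)-Aj\le u_i(x)-Ai\qquad\text{for all }0\le i\le j.$$
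Almost every $x$ has upper local dimension at most $d$, and hence infinitely many ladder indices. At a ladder index,
$$m(x,sr_j)\le(es)^Am(x,r_j)\quad(s\ge1),\qquad m(x,r_j)\ge e^{-Aj}.\tag{1}$$

If $i<i'$ are consecutive ladder indices, call $[i,i')$ an *excursion* of length $i'-i$. Then $u_{i'}-u_i\le A(i'-i)$. For $n\ge1$, let $L_{i,n}$ be the set of points that start an excursion of length greater than $n$ at $i$. On this set,
$$m(x,r_{i+n})<e^{-An}m(x,r_i).\tag{2}$$

**Lemma 3.2.** *Let $\mathcal N$ be a maximal $r_i$-separated subset of a Borel set $E$. Then*
$$\mu(E\cap L_{i,n})\le Ce^{-(A-d)n}\sum_{z\in\mathcal N}m(z,2r_i)\le Ce^{-(A-d)n}\,\mu\Big(\bigcup_{z\in\mathcal N}B(z,2r_i)\Big).$$

Fix an integer $\ell$, and call an excursion *long* if its length exceeds $\ell$. Let $\Gamma_j$ be the set of $x$ for which $j$ lies in no long excursion, and put $\nu_j=\mu|_{\Gamma_j}$. Given an integer $J$, let $\Lambda(x)$ be the total length of the long excursions that start before $J$. Put
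$$b=\int\Lambda\,d\mu=\sum_{i<J}\sum_{n\ge0}\mu(L_{i,\max(n,\ell)}).\tag{3}$$

### *3.2. Gaussian scale space*

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. For a measure $\nu$, suppressing $\sigma$ in the notation, put
$$p_\nu=\nu*\phi_\sigma,\qquad \nu^y(dx)=\frac{\phi_\sigma(y-x)\,\nu(dx)}{p_\nu(y)},\qquad \Sigma_\nu(y)=\sigma^{-2}\operatorname{Cov}(\nu^y).$$
Products with a factor $p_\nu$ are taken to be zero if $\nu=0$. If $\Sigma$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_d\ge0$, let
$$\Delta(\Sigma)=\sum_{i\le k}(1-\gamma_i)^2+\sum_{i>k}\gamma_i.$$
This vanishes for $\Sigma_\nu$ when $\nu$ is uniform on a $k$-plane.

For $\nu\le\lambda$, let $\omega^r_{\nu,\lambda}$ be the measure on $\mathbb R^d$ with density
$$\int_{r/e}^r\big[p_\nu\,\Delta(\Sigma_\nu)+p_\lambda-p_\nu\big]\,\frac{d\sigma}\sigma.$$
Write $\omega_j=\omega^{r_j}_{\nu_j,\mu}$ and $\Omega=\sum_{j<J}\omega_j(\mathbb R^d)$, which is finite.

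**Lemma 3.3.** *There is $C_0=C_0(d)$ such that, for $\ell\ge\ell_0(A,d)$ and all $J$,*
$$\int u_J\,d\mu+\tfrac12\Omega\le kJ+(A+C_0)\,b+C_{A,\ell}\big(\mathcal E(AJ)+1\big).$$

Thus only the long excursions can contribute more than a multiple of the mean angle. It is essential that $C_0$ does not depend on $A$.

### *3.3. Counting the long excursions*

Where $\omega_i$ is small, a long excursion can start only at a point lying off a nearly uniform plane. Such a point costs almost $\kappa_k$.

**Lemma 3.4.** *For every $\delta>0$ there is $R=R(A,\delta,d)$ with the following property. Suppose that*
$$\lambda(B(0,1))=1,\qquad\lambda(B(0,1/e))\le e^{-A},\qquad\lambda(B(0,s))\le(es)^A\quad(s\ge1).$$
*Suppose also that $\nu,\lambda'\le\lambda$, and that $\omega^1_{\nu,\lambda}$ and $\lambda-\lambda'$ each give mass at most $1/R$ to $B(0,R)$. Then $\mathcal K_R(\lambda',\lambda)\ge\kappa_k-\delta$.*

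**Lemma 3.5.** *With this $R$ and any $U>0$, let*
$$I_i=\{x\in L_{i,\ell}:\ u_i(x)\le U,\ \ \omega_i(B(x,Rr_i))\le m(x,r_i)/R\}.$$
*If $\ell\ge\ell_1(A,R,d)$, then $(\kappa_k-\delta)\sum_i\mu(I_i)\le\mathcal E(U+\log R)$.*

**Theorem 3.6.** *For every $\eta>0$ there is $C=C(d,\eta)$ such that, for $0<\varepsilon<1$, every non-atomic $\mu$ on $\mathbb R^d$ with $\Theta_k(\mu)\le\varepsilon$ satisfies*
$$\dim\mu\le k+(1+\eta)\frac k{\kappa_k}\,\varepsilon\log\frac1\varepsilon+C\varepsilon.$$

## 4. Examples

### *4.1. Two self-similar populations*

**Example 1: A plane with perpendicular outliers**

In $\mathbb R^{k+1}$ let $Q=[0,1]^k\times\{0\}$. Let $\psi$ be a similarity of ratio $c_*=1/(100\sqrt{k+1})$ that sends the center of $Q$ to $(\frac12,\dots,\frac12,\frac18)$ and makes one edge of $Q$ vertical. For a large integer $N$ and each $z\in\{0,\dots,N-1\}^k\times\{0\}$, take the two maps
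$$x\mapsto\frac{x+z}N\ \text{ with weight }\frac{1-q}{N^k},\qquad x\mapsto\frac{\psi(x)+z}N\ \text{ with weight }\frac q{N^k}.$$
Let $\mu$ be the resulting self-similar measure. The vertical edge matters: as the neighbors of an outlier pass from its own piece to the plane below, they create almost no angle.

**Proposition 4.1.** *Fix $0<\eta<1$. For all small $\varepsilon$, one can choose $N$ and $q$ so that $\Theta_k(\mu)\le\varepsilon$ and*
$$\dim\mu=k+(1-\eta+o(1))\frac k{\kappa_k}\,\varepsilon\log\frac1\varepsilon.$$

**Example 2: A hub in high dimension**

In this example constants are absolute and $d$ is large. Choose $N=\lfloor e^{cd}\rfloor$ unit vectors $v_i$ with pairwise inner products at most $1/10$. Random vectors will do if $c$ is small. Take the map $x\mapsto x/d$ with weight $q$, and the maps $x\mapsto v_i+x/20$ with weights $(1-q)/N$. The central piece is a hub in the sense of Radovanović, Nanopoulos and Ivanović (2010).

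**Proposition 4.2.** *For a suitable $q\in[1/d,2/d]$, the resulting self-similar measure has $\dim\mu\ge cd$ and $\Theta_k(\mu)\le C(\log d)/d$ for all $1\le k\le d/2$.*

Here $\overline T_1\to1$ while the dimension tends to infinity. So Theorem 2.3 is not uniform in $d$.

### *4.2. Fixed scales*

**Example 3: A population with no isosceles triangle**

At a fixed scale $s$, Wang and Marron use the points closest to the sphere of radius $s$. For $d>2k$, these statistics admit no bound like Theorem 3.6.

Indeed, Máthé (2017) shows that there is a compact set of dimension $d/2$ in $\mathbb R^d$ with no distinct points satisfying $|x-y|=|x-z|$. By Frostman's lemma it carries measures $\mu$ with $\dim\mu$ arbitrarily close to $d/2$. For $x$ in the support, distance from $x$ is injective on the support. So for all but countably many $s$, a single support point, other than $x$, is closest to the sphere. All $k+1$ selected neighbors converge to that point. By Fubini's theorem, $T_k(s)\to k$ in probability for almost every $s$.

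## 5. Summary and discussion

At the smallest scale and in fixed ambient dimension, a limiting value of $T_k$ near $k$ certifies that the population has lower Hausdorff dimension at most slightly above $k$. The logarithm in the conversion is the entropy of rare departures from a plane. The constant comes from the angle that one departure creates.

Two limitations remain.

- The result is asymptotic. The constant $C$ in Theorem 3.6 comes from a compactness argument, so we obtain no numerical bound at a value such as $T_1=1.4$.
- Example 2 shows that $C$ must grow with $d$. We have not determined its rate of growth.

## Appendix: Proofs

Below, $V_j$ denotes the volume of the parallelepiped spanned by the $j$ shortest vectors $x_i-x_0$, $i\ge1$. Thus $V_{k+1}=\rho V_k\sin\theta$.

### *A.1. Proofs of Lemmas 2.1 and 2.2*

**Lemma 2.1.** (a) Cover $\mathbb R^d$ by finitely many cones of angular diameter less than $\pi/3$. This shows that, among distinct points, each is one of the $k+1$ nearest neighbors of at most $C$ others. Resampling one point therefore changes $\bar\theta$ by at most $C/n$. Azuma's inequality and the Borel–Cantelli lemma give $\bar\theta-E\bar\theta\to0$ almost surely.

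(b) For $n\le n'$, each added point is a neighbor of $X_0$ with probability $(k+1)/n'$. Hence
$$|\vartheta_n-\vartheta_{n'}|\le C(n'-n)/n'.\tag{4}$$
The claim follows from concentration of the Poisson distribution.

(c) Let $X_{(i)}$ be the $i$th neighbor of $X_0$. For bounded Borel $f$ and fixed $i$, we have $E|f(X_{(i)})-f(X_0)|\to0$ (Stone 1977). Take $f=1_K$. On the event $X_0\in K$, deleting the points outside $K$ changes the angle with probability $o(1)$. The number of remaining points is binomial, and (4) finishes the proof. ∎

**Lemma 2.2.** Positivity is clear. Let $\Pi$ be at distance 1 from the origin.

Consider tuples with $S\le\rho<2S$, where $S\ge2$. Here $m_{\lambda_\Pi}\ge cS^k$ and $V_{k+1}\le CS^k$. Use the projections of the vectors $(x_i-x_0)/S$ on the direction of $\Pi$ as variables. Then $V_k\ge S^k|\det|$, for a determinant of $k$ of these variables, and so $\theta\le C(S|\det|)^{-1/2}$. Since $|\det|^{-1/2}$ is locally integrable, these tuples contribute $O(S^{-1/2})$. This is summable over dyadic $S$.

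For $\rho<2$ and $\alpha\ne0$ the integrand is bounded. For $\rho<2$ and $\alpha=0$, write $v=m_{\lambda_\Pi}(\mathbf x)$. Then $\theta\le Cv^{1/k}$, and the contribution is at most $C\int_0^Cv^{1/k}\,dv/v<\infty$.

Now let $k=1$. The term $\alpha=0$ equals $\frac12\int_0^\infty t^{-2}w(t)\,dt$. Here $w(t)$ is the integral, over $|t'|<t$, of the acute angle between $(t,1)$ and $(t',1)$. Integration gives
$$w(t)=2t\arctan t\quad(t\le1),\qquad w(t)=2t\arctan(1/t)+2\log t\quad(t\ge1).$$
Since $\int_0^1t^{-1}\arctan t\,dt=G$, this term is $2G+1$. The other two terms add up to
$$\iint\frac{\arctan(1/|t|)}{4\max(1+t^2,z^2)}\,dz\,dt=\int\frac{\arctan(1/|t|)}{\sqrt{1+t^2}}\,dt=2\int_0^{\pi/2}\frac{\varphi\,d\varphi}{\sin\varphi}=4G.\qquad∎$$

### *A.2. Proofs of Lemmas 3.1 and 3.2*

**Lemma 3.1.** A set of $k+1$ sample points is the neighbor set of $X_0$ if the associated ball contains no further point. Hence
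$$\vartheta_n\ge\binom n{k+1}\int\theta\,(1-m_\mu)^{n-k-1}\,d\mu^{k+2}.$$
Put $t=e^{-U}$ and $z=(1-m_\mu)(1-t)$, so that $1-z\le m_\mu+t$. The identity
$$\sum_{n>k}\frac1n\binom n{k+1}z^{n-k-1}=\frac1{(k+1)(1-z)^{k+1}}$$
gives $\mathcal E(U)\le\sum_{n>k}(1-t)^{n-k-1}\vartheta_n/n$. The weights of the $\vartheta_n$ sum to $U+O(1)$, and the claim follows. ∎

**Lemma 3.2.** Cover $L_{i,n}\cap B(z,r_i)$ by $Ce^{dn}$ balls of radius $r_{i+n}$ centered in this set. By (2), each has mass at most $e^{-An}m(z,2r_i)$. Sum over $z\in\mathcal N$. The second inequality follows from bounded overlap. ∎

### *A.3. Proof of Lemma 3.3*

Put $b_j=1-\mu(\Gamma_j)$, so that $\sum_{j<J}b_j\le b$. Let $j<J$, $x\in\Gamma_j$ and $r_{j+1}\le\sigma\le r_j$. Applying (1) at the end of the excursion containing $j$ gives
$$m(x,s\sigma)\le C_{A,\ell}\,s^Am(x,\sigma)\quad(s\ge1),\qquad m(x,\sigma)\ge e^{-A(J+\ell)}.\tag{5}$$

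We use two Gaussian bounds, written in units where $\sigma=1$. For all $x$ and $y$,
$$p_\mu(y)\ge c\,m(x,1)\,e^{-(|y-x|+1)^2/2}.\tag{6}$$
If $m(x,s)\le Ks^Am(x,1)$ for all $s\ge1$, then summing over annuli gives
$$\int e^{-|y-z|^2/8}\,d\mu(z)\le C_AK(1+|y-x|)^Am(x,1).\tag{7}$$
Also, for every $\sigma$,
$$0\le\int p_{\nu_j}\log\frac{p_\mu}{p_{\nu_j}}\le\int(p_\mu-p_{\nu_j})=b_j.\tag{8}$$

*Step 1: passing to entropy.* Define
$$H_\sigma(\nu)=-\int p_\nu\log(\sigma^dp_\nu),\qquad F_j(x)=-\int\phi_{r_j}(y-x)\log\big(r_j^d\,\mu*\phi_{r_j}(y)\big)\,dy.$$
By (1), (6) and (7), $|F_j-u_j|\le C_A$ at ladder indices. Using (5) instead of (1), $|F_J-u_J|\le C_{A,\ell}$ on $\Gamma_{J-1}$.

For each $x$, the long excursions increase $u$ by at most $A\Lambda(x)$. The rest of $[0,J)$ consists of at most $1+\Lambda(x)/\ell$ intervals, whose endpoints are ladder indices or $J$. For $\ell$ large in terms of $A$, it follows that
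$$u_J\le\sum_{j<J}1_{\Gamma_j}(F_{j+1}-F_j)+(A+1)\Lambda+C_{A,\ell}.$$
Integrating and using (8),
$$\int u_J\,d\mu\le\sum_{j<J}\big[H_{r_{j+1}}(\nu_j)-H_{r_j}(\nu_j)\big]+(A+2)b+C_{A,\ell}.\tag{9}$$

*Step 2: a differential inequality.* Let $S_\sigma(\nu)=\int p_\nu\operatorname{tr}\Sigma_\nu$, and let $I=\int p_\nu|\nabla\log p_\nu|^2$. We use two classical heat flow identities (see Villani 2000). With respect to $\sigma^2$, the derivative of $-\int p_\nu\log p_\nu$ is $I/2$, and the derivative of $I$ is $-\int p_\nu\|\nabla^2\log p_\nu\|_{HS}^2$.

Since $\Sigma_\nu=\mathrm{Id}+\sigma^2\nabla^2\log p_\nu$, we have $S_\sigma=d\,\nu(\mathbb R^d)-\sigma^2I$. Therefore
$$-\sigma\partial_\sigma H_\sigma=S_\sigma,\qquad-\sigma\partial_\sigma S_\sigma=2\int p_\nu(\operatorname{tr}\Sigma_\nu-\operatorname{tr}\Sigma_\nu^2).$$

Let $e_{k+1}(\Sigma)$ be the $(k+1)$st elementary symmetric function of the eigenvalues. We claim that
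$$2\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^2+\tfrac12\Delta(\Sigma)-k\le Ce_{k+1}(\Sigma).$$
The left side is at most $-\frac12\sum_{i\le k}(1-\gamma_i)^2+\frac52\sum_{i>k}\gamma_i$. This is negative if $\gamma_k<1/(20d)$. Otherwise $\sum_{i>k}\gamma_i\le(20d)^ke_{k+1}(\Sigma)$, and the claim follows. For $\nu\le\mu$ we conclude that
$$-\sigma\partial_\sigma\big(H_\sigma+\tfrac12S_\sigma\big)+\tfrac12\int p_\nu\Delta(\Sigma_\nu)\le k+C\int p_\nu e_{k+1}(\Sigma_\nu).\tag{10}$$

*Step 3: the terms $S$ nearly telescope.* Fix $1\le j<J$ and use units where $\sigma=r_j=1$. Write $\nu=\nu_j=\nu'+\xi$, where $\nu'=\mu|_{\Gamma_j\cap\Gamma_{j-1}}$. We have
$$p_\nu\operatorname{tr}\Sigma_\nu=\min_a\int|x-a|^2\phi(y-x)\,d\nu=\frac1{2p_\nu}\iint|x-x'|^2\phi(y-x)\phi(y-x')\,d\nu\,d\nu.$$
The first formula gives $S(\nu')\le S(\nu_{j-1})$. The second gives
$$S(\nu)\le S(\nu')+\iiint|x-x'|^2\,\nu^y(dx')\,\phi(y-x)\,dy\,\xi(dx).$$
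By Jensen's inequality and $\nu\le\mu$,
$$\frac38\int|x'-y|^2\,\nu^y(dx')\le\log\frac{\int e^{-|y-z|^2/8}\,d\mu(z)}{\int e^{-|y-z|^2/2}\,d\mu(z)}+\log\frac{p_\mu(y)}{p_\nu(y)}.$$

For $\xi$-almost every $x$, a long excursion ends at $j$, so $j$ is a ladder index. By (6) and (7), the first logarithm is at most $C_A(1+|y-x|^2)$. By (8), the second has integral at most $b_j$ against $p_\xi$. Hence
$$S_{r_j}(\nu_j)\le S_{r_j}(\nu_{j-1})+C_A\,\xi(\mathbb R^d)+Cb_j.$$
The masses of the measures $\xi$ sum over $j$ to at most $b/\ell$. Also $0\le S\le d$. So for large $\ell$,
$$\sum_{j<J}\big[S_{r_j}(\nu_j)-S_{r_{j+1}}(\nu_j)\big]\le d+Cb.\tag{11}$$

*Step 4: the term $e_{k+1}$ is controlled by angles.* Let $\nu=\nu_j$ and $r_{j+1}\le\sigma\le r_j$, again in units where $\sigma=1$. Put $f=V_{k+1}^2$, so that $f\le\rho^{2k+2}\sin^2\theta$. Expanding the squared determinants in the Cauchy–Binet formula gives the classical identity
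$$\int f\,d(\nu^y)^{k+2}=(k+2)!\,e_{k+1}(\Sigma_\nu(y)).$$
Let $w=p_\nu/p_\mu$. Treating $w\ge\frac12$ and $w<\frac12$ separately, and using $t\le1+t^{k+2}$ in the second case, we get
$$wf\le2(1-w)+2^{k+1}w^{k+2}(f+f^{k+2}).$$
Integrate this against $(\nu^y)^{k+2}$ and then against $p_\mu(y)\,dy$:
$$\int p_\nu e_{k+1}(\Sigma_\nu)\le2b_j+C\int(f+f^{k+2})\,\Phi\,d\nu^{k+2},\qquad \Phi(\mathbf x)=\int\frac{\prod_{i=0}^{k+1}\phi(y-x_i)}{p_\mu(y)^{k+1}}\,dy.$$

Let $\underline m=\min_im(x_i,1)$. Apply (6) at each $x_i$ with exponent $(k+1)/(k+2)$. This gives
$$\Phi\le C\underline m^{-k-1}\int e^{-c\sum_i|y-x_i|^2}\,dy\le C\underline m^{-k-1}e^{-c\rho^2}.$$
Since $B(x_0,\rho)\subset B(x_i,2\rho)$, (5) gives $m_\mu(\mathbf x)+e^{-AJ}\le C_{A,\ell}(1+\rho)^A\underline m$. In the original units we obtain
$$\int p_\nu e_{k+1}(\Sigma_\nu)\le2b_j+C_{A,\ell}\int\frac{\rho^2}{\sigma^2}e^{-c\rho^2/\sigma^2}\frac{\theta}{(m_\mu+e^{-AJ})^{k+1}}\,d\mu^{k+2}.$$
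Integrated against $d\sigma/\sigma$ and summed over $j<J$, this is at most $2b+C_{A,\ell}\mathcal E(AJ)$.

Finally, integrate (10) for $\nu_j$ over $[r_{j+1},r_j]$ against $d\sigma/\sigma$, and sum over $j<J$. Insert the result in (9), using (11) and Step 4. The part of $\Omega$ that comes from $p_\mu-p_{\nu_j}$ is at most $b$. This proves the lemma. ∎

### *A.4. Proofs of Lemmas 3.4 and 3.5 and Theorem 3.6*

**Lemma 3.4.** Suppose that the claim fails for every integer $R=n\ge2$, with measures $\lambda_n,\nu_n,\lambda_n'$. Pass to vague limits $\lambda_n\to\lambda$ and $\nu_n\to\nu$ along a subsequence. Then $\lambda_n'\to\lambda$ and $\lambda(B(0,1))\ge1$.

The uniform polynomial growth makes all Gaussian-weighted moments converge. Fatou's lemma first gives $\nu=\lambda$. It then gives, for some $\sigma$, that $\Delta(\Sigma_\lambda(y))=0$ for almost every $y$, and hence for all $y$ by continuity.

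Thus $\Sigma_\lambda(y)$ is an orthogonal projection of rank $k$. Its range is the direction of the affine hull $\Pi$ of the support of $\lambda$, so it does not depend on $y$. The log-Laplace transform of $\lambda^0$ therefore has constant Hessian, and $\lambda^0$ is Gaussian on $\Pi$ with variance $\sigma^2$ in each direction. It follows that $\lambda=e^h\lambda_\Pi$ with $h$ affine. Polynomial growth forces $h$ to be constant.

If $0\in\Pi$, the open ball of radius $1/e$ would have $\lambda$-mass at least $e^{-k}$. Its mass is at most $e^{-A}$, so $0\notin\Pi$.

Fix $\alpha$ and set $x_\alpha=0$. Consider the tuples for which the longest vector is unique, the other $k$ vectors are linearly independent, and the interior of $B(x_0,\rho)$ meets $\Pi$. They form an open set of full $\lambda^{k+1}$-measure. On its compact subsets $\theta$ is continuous. Also $m_{\lambda_n}\to m_\lambda>0$ uniformly there, because $\lambda$ charges no sphere. Testing with continuous cutoffs supported in this set gives
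$$\liminf_n\mathcal K_n(\lambda_n',\lambda_n)\ge\mathcal K_\infty(\lambda,\lambda)=\kappa_k,$$
a contradiction. ∎

**Lemma 3.5.** Let $Z_i$ be the union of the sets $L_{i',\ell}$ with $|i'-i|\le2\log R$. For $x\in I_i$, Lemma 3.2 and (1) give
$$\mu(Z_i\cap B(x,Rr_i))\le C_{A,R}\,e^{-(A-d)\ell}\,m(x,r_i).$$
Take $\ell>2\log R$ so large that this is at most $m(x,r_i)/R$.

Push $\mu$, $\nu_i$ and $\mu|_{Z_i^c}$ forward by $z\mapsto(z-x)/r_i$, and divide by $m(x,r_i)$. By (1) and (2), the resulting measures $\lambda,\nu,\lambda'$ satisfy the hypotheses of Lemma 3.4. Undo the scaling, use $m(x,r_i)\ge e^{-U}$, and integrate over $x\in I_i$. This gives
$$(\kappa_k-\delta)\mu(I_i)\le\frac1{k+1}\sum_\alpha\int_{Y_{i,\alpha}}\frac{\theta\,d\mu^{k+2}}{(m_\mu+e^{-U}/R)^{k+1}},$$
where
$$Y_{i,\alpha}=\{\mathbf x:\ x_\alpha\in I_i,\ \ x_{\alpha'}\notin Z_i\text{ for }\alpha'\ne\alpha,\ \ r_i/R<\rho<Rr_i\}.$$

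It remains to see that these sets are disjoint. If $\mathbf x\in Y_{i,\alpha}\cap Y_{i',\alpha'}$, then $|i-i'|<2\log R$. Hence $x_{\alpha'}\in Z_i$, which forces $\alpha'=\alpha$. Two long excursions of one point start more than $\ell$ apart, so $i=i'$. ∎

**Theorem 3.6.** Apply Lemma 2.1(c) to large balls, noting that conditioning does not decrease $\dim\mu$. After scaling, we may assume that the support has diameter at most 1. We may also assume that $\dim\mu\ge k$.

Put $\zeta_J=\int(u_J/J-k)_+\,d\mu$. Dominated convergence and Fatou's lemma give
$$\int u_J\,d\mu=kJ+J\zeta_J+o(J),\qquad\dim\mu-k\le\liminf_J\zeta_J.$$

Fix $A>2d$ and $0<\delta<\min(\frac12,\kappa_k)$. Take $R$ from Lemma 3.4, and let $U=(k+\delta)J$. To bound (3), we cover each $L_{i,\ell}$, $i<J$, by three sets.

First, let $E$ be the set of points of $L_{i,\ell}$ with $\omega_i(B(x,Rr_i))>m(x,r_i)/R$. By (1) and bounded overlap, the sum in Lemma 3.2 is at most $C_{A,R}\,\omega_i(\mathbb R^d)$.

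Second, let $E$ be the set of points of $L_{i,\ell}$ with $u_i>U$. By (1), every point within $2r_i$ of a point of $E$ has $u_J>U-C_A$. For large $J$, Markov's inequality bounds the mass of such points by $2\zeta_J/\delta$.

By Lemma 3.2, these two families contribute at most $\beta(\Omega+J\zeta_J)$ to (3), where
$$\beta=C_{A,\delta}\sum_{n\ge0}e^{-(A-d)\max(n,\ell)}.$$
Fix $\ell=\ell(A,\delta,d)$ so large that Lemmas 3.3 and 3.5 apply and $(A+C_0)\beta\le\delta$.

The third set is $I_i$. Let $n_0=\lceil\log(1/\varepsilon)/(A-d)\rceil$. Bound its terms with $n<n_0$ by $\mu(I_i)$, and the remaining terms by $Ce^{-(A-d)n}$. With Lemma 3.5 we obtain
$$b\le\beta(\Omega+J\zeta_J)+\frac{n_0\,\mathcal E(U+\log R)}{\kappa_k-\delta}+C\varepsilon J.$$

Insert this in Lemma 3.3. The term in $\Omega$ is absorbed by the left side. Dividing by $J$ and using Lemma 3.1 gives
$$(1-\delta)\limsup_J\zeta_J\le\frac{A+C_0}{A-d}\cdot\frac{k+\delta}{\kappa_k-\delta}\,\varepsilon\log\frac1\varepsilon+C_{A,\delta}\,\varepsilon.$$
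Choose $A$ large and $\delta$ small in terms of $\eta$ and $d$. ∎

### *A.5. Proofs of Propositions 4.1 and 4.2 and Theorem 2.3*

Consider a self-similar measure with weights $p_i$, ratios $s_i$ and entropy $h=-\sum p_i\log p_i$. We use two standard facts.

- Under the open set condition, the local dimension is almost everywhere $h/\sum p_i\log(1/s_i)$ (see Feng and Hu 2009).
- Let $\xi$ take the value $-\log p_i$ with probability $p_i$. If $\xi$ is non-arithmetic, the overshoot of the random walk with steps $\xi$ over a high level converges in law to the density $\Pr(\xi>v)/h$, $v>0$ (Feller 1971, Chapter XI).

In both examples, $\xi$ is non-arithmetic for all but countably many $q$, and we choose such a $q$. We use Poisson samples of intensity $t\mu$, as Lemma 2.1(b) allows. Write $p_w$ for the weight of the piece coded by a word $w$.

**Proposition 4.1.** Take
$$N=\lceil\exp(\log^2(1/\varepsilon))\rceil,\qquad q\sim(1-\eta)\,\varepsilon\,k\log N/\kappa_k.$$
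Then $\log(1/q)\sim\log(1/\varepsilon)$ and $q\log N\to0$. Also $N^{-c}=o(\varepsilon)$ for every $c>0$. The open set condition holds with $O=(0,1)^k\times(-\frac1{16},\frac1{16})$. Hence
$$\dim\mu=\frac{k\log N-q\log q-(1-q)\log(1-q)}{\log N+q\log(1/c_*)}=k+(1+o(1))\frac{q\log(1/q)}{\log N},$$
as claimed. It remains to bound the mean angle.

*Step 1: a periodic model.* Let $\Pi=\mathbb R^k\times\{0\}$. Let $\lambda$ be $(1-q)\lambda_\Pi$ plus mass $q$ spread uniformly on each small cube $\psi(Q)+z$, $z\in\mathbb Z^k\times\{0\}$. Draw $x_0$ from the restriction of $\lambda$ to one period, and take its neighbors from a Poisson process of intensity $u\lambda$. By the Mecke formula, the mean angle is
$$g(u)=\frac{u^{k+1}}{(k+1)!}\int_{x_0\in[0,1]^k\times\mathbb R}\theta\,e^{-um_\lambda}\,d\lambda^{k+2}.$$
Integrating against $du/u$ over $(0,\infty)$ gives each tuple the weight $m_\lambda^{-k-1}/(k+1)$. Tuples contained in $\Pi$, or in one small cube, have $\theta=0$ almost everywhere. There are three other kinds.

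(i) Exactly one point is off $\Pi$. By periodicity, we may confine that point, instead of $x_0$, to one period. Since $m_\lambda\ge(1-q)m_{\lambda_\Pi}$, these tuples contribute at most $q\kappa_k$ to $\int g\,du/u$.

(ii) The point $x_0$ and $j$ others, $1\le j\le k$, lie in one small cube, and the rest lie in $\Pi$. The farthest point is then in $\Pi$. With $v=m_{\lambda_\Pi}(\mathbf x)$, we have $m_\lambda\ge q+v/2$. Every vector from $x_0$ to a point of the tuple in $\Pi$ is within angle $Cv^{1/k}$ of the vertical. The span of the $k$ shorter vectors contains such a vector if $j<k$, and contains the vertical if $j=k$. So $\theta\le C\min(1,v^{1/k})$, and the contribution is at most
$$Cq\sum_{j=1}^k\int_0^\infty\frac{q^jv^{k-j}\min(1,v^{1/k})}{(q+v)^{k+1}}\,dv=o(q).$$
The last step follows by substituting $v=qs$ and using dominated convergence.

(iii) In all remaining tuples, at least two points are off $\Pi$, $\rho\ge0.1$ and $m_\lambda\ge c\rho^k$. Those with $\rho\le S$ have measure at most $Cq^2S^{k(k+1)}$. They therefore contribute at most $Cq^2$ to $g(u)$, for every $u$.

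Together these give
$$\int_{qN^{-k/2}}^{N^{k/2}}g(u)\,\frac{du}u\le(\kappa_k+o(1))\,q.\tag{12}$$

*Step 2: comparison with the model.* Follow the coding of $x_0\sim\mu$ until the first word $w$ with $tp_w<N^{3k/2}$. For large $t$, the number $u=tp_wN^{-k}$ lies in $[qN^{-k/2},N^{k/2}]$. We claim that the conditional mean angle, given $w$, is $g(u)+O(N^{-c})$.

Rescale the piece $w$ to side $N$. Inside $NO$, the sample has intensity $u$ times the sum of $N^k$ integer translates of $(1-q)\mu+q\psi_*\mu$. The measure $\mu$ can be coupled with the uniform distribution on $Q$ within distance $C/N$. So $x_0$ and the sample in this piece can be coupled with the periodic model, with each point moving by at most $\tau=C/N$.

Let $r=u^{-1/k}$, so that $N^{-1/2}\le r\le N^{2/3}$. Let $W=N^{c'}$, with $c'>0$ small in terms of $k$. We use three bounds on $\lambda$.

- A ball of radius $s$ centered in the support has mass between $cqs^k$ and $Cs^k$.
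- In a ball of radius $S\ge s$, the $s$-neighborhood of a flat of dimension less than $k$ has mass at most $CS^{k-1}s$. This follows by covering it with balls of radius $s$.
- A spherical shell about $x_0$ of radius at most $S$ and width $s\le\min(1,S)$ has mass at most $CS^{k-1}\sqrt{Ss}$. Indeed, its section by a $k$-plane is a shell of width at most $C\sqrt{Ss}$, and it meets at most $C\max(1,S)^{k-1}$ small cubes.

In the model, each of the following events has probability $1-O(1/W)$.

1. The point $x_0$ is at distance at least $3Wr$ from the boundary of $NO$.
2. The ball $B(x_0,Wr)$ contains at least $k+1$ sample points. The expected number is at least $cqW^k\ge cW^{1/2}$.
3. The distances from $x_0$ to the points in $B(x_0,2Wr)$ differ pairwise by more than $4\tau$. The expected number of violating pairs is at most $CW^{2k}N^{-1/4}$.
4. Each point in $B(x_0,Wr)$ is at distance at least $rW^{-k^2-1}$ from every flat spanned by $x_0$ and at most $k-1$ other such points. The expected number of violations is at most $C/W$.

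On these events, the coupling preserves the $k+1$ nearest neighbors and their order. In units of $r$, the quantities $\rho$ and $V_k$ lie between $W^{-C}$ and $W^C$, and each point moves by at most $CN^{-1/2}$. Hence $\sin\theta=V_{k+1}/(\rho V_k)$ changes by at most $CW^CN^{-1/2}$. This proves the claim.

*Step 3: averaging.* The variable $\log(N^{k/2}/u)$ is a renewal overshoot. Its limiting density is at most $1/h\le1/(k\log N)$. Since $g$ is continuous, (12) gives
$$\Theta_k(\mu)\le\frac{(\kappa_k+o(1))\,q}{k\log N}+O(N^{-c})=(1-\eta+o(1))\,\varepsilon.\qquad∎$$

**Proposition 4.2.** The central piece lies within $2/d$ of the origin, and the $i$th outer piece lies within $1/19$ of $v_i$. The pieces are therefore at distance at least $0.9$ from each other. We have $(1-q)\log N\le h\le\log N+1$ and $\sum p_i\log(1/s_i)\le4$. So $\dim\mu\ge cd$.

Follow the coding of $x_0$ until $s=tp_w$ first falls below $N/d$. By the overshoot theorem, the limiting probability that $s\ge d^2$ is at least
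$$(1-q)\log(N/d^3)/h\ge1-C(\log d)/d.$$
Given such a word, the following hold with probability $1-O(1/d)$: the point $x_0$ lies in an outer subpiece of $w$; that subpiece contains no other sample point; and the central subpiece contains at least $k+1$ sample points. For the last statement, note that the count is Poisson with mean at least $d$.

In the units of the piece $w$, the central subpiece is within distance $1.1$ of $x_0$. All other sample points are farther than $1.2$. So all $k+1$ neighbors lie in the central subpiece, and the angle is at most $C/d$. ∎

**Theorem 2.3.** For $\dim$, apply Theorem 3.6 and Proposition 4.1 with $a_k\varepsilon$ in place of $\varepsilon$, and let $\eta\to0$.

For $\dim_2$, the upper bound follows from $\dim_2\le\dim$. For the lower bound, take $\mu$ from Proposition 4.1 with $\Theta_k(\mu)\le(1-\eta)a_k\varepsilon$, and let $s<\dim\mu$. There is a compact set $K$ with $\mu(K)\ge1-\eta$ on which $m(x,r)/r^s$ is bounded uniformly in $x$ and $r$. Then $\mu(\cdot\mid K)$ has correlation dimension at least $s$. By Lemma 2.1(c), it has $\overline T_k\le k+\varepsilon$. Let $s\uparrow\dim\mu$, and then let $\eta\to0$. ∎

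## References

Ceruti, C., Bassis, S., Rozza, A., Lombardi, G., Casiraghi, E. and Campadelli, P. (2014). DANCo: an intrinsic dimensionality estimator exploiting angle and norm concentration. *Pattern Recognition* 47.

Csörnyei, M., Käenmäki, A., Rajala, T. and Suomala, V. (2010). Upper conical density results for general measures on $\mathbb R^n$. *Proc. Edinb. Math. Soc.* 53.

Díaz, M., Quiroz, A. J. and Velasco, M. (2019). Local angles and dimension estimation from data on manifolds. *J. Multivariate Anal.* 173.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. *Comm. Pure Appl. Math.* 62.

Graczyk, J., Jones, P. W. and Mihalache, N. (2012). Metric properties of mean wiggly continua. arXiv:1203.6501.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

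Käenmäki, A., Sahlsten, T. and Shmerkin, P. (2015). Dynamics of the scenery flow and geometry of measures. *Proc. London Math. Soc.* 110.

Máthé, A. (2017). Sets of large dimension not containing polynomial configurations. *Adv. Math.* 316.

Preiss, D. (1987). Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. of Math.* 125.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11.

Sahlsten, T., Shmerkin, P. and Suomala, V. (2013). Dimension, entropy and the local distribution of measures. *J. London Math. Soc.* 87.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Thordsen, E. and Schubert, E. (2020). ABID: angle based intrinsic dimensionality. arXiv:2006.12880.

Villani, C. (2000). A short proof of the "concavity of entropy power". *IEEE Trans. Inform. Theory* 46.

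Wang, X. and Marron, J. S. (2008). A scale-based approach to finding effective dimensionality in manifold learning. *Electron. J. Statist.* 2.

Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Trans. Inform. Theory* 57.
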